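# Pure Nash Equilibria: Hard and Easy Action Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Safari characterized the bounded in-degree digraphs on which the existence of pure Nash equilibria in graphical games is tractable, and asked for a similar result for action-graph games. We give one for fixed-parameter tractability, with the action graph as the parameter. It covers games without function nodes on every recursively enumerable class of action graphs of bounded in-degree, and assumes FPT ≠ W[1].

The answer depends on the number of player types. For a fixed bound of two or more types, the criterion is bounded treewidth of the *competition graph*, which joins actions having a common out-neighbor. For symmetric games, certain sources are deleted first, but only if the graph has no walk of length three. For unrestricted types, every graph with an arc other than a loop must be boundedly many vertex deletions away from a union of out-stars. In all three settings, some fixed-parameter tractable class is NP-complete. Thus the equivalence of polynomial time and fixed-parameter tractability, which holds for graphical games, fails here unless P = NP.

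## 1 Introduction

Games with many players have to be represented compactly, and the common representations record in a graph what each payoff depends on. In a graphical game the vertices are players. In an *action-graph game* (AGG) [1] the vertices are actions, and the payoff of an action depends on how many players choose each of its in-neighbors. For either representation, one would like to know which graphs make it feasible to decide whether a pure Nash equilibrium exists.

For graphical games, Gottlob, Greco and Scarcello [6] proved NP-completeness in general and tractability at bounded hypertree width. Jiang and Safari [10] found the exact boundary for recursively enumerable classes of bounded in-degree, assuming FPT ≠ W[1]. Polynomial time and fixed-parameter tractability coincide, and hold exactly when treewidth is bounded after sinks are repeatedly removed. Lampis and Lu [11] recently revisited graphical games of bounded width.

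Less is known about AGGs. Jiang and Leyton-Brown [9] gave a polynomial-time algorithm for symmetric games of bounded treewidth and in-degree. Daskalakis, Schoenebeck, Valiant and Valiant [5] proved NP-completeness for symmetric games in general, and for asymmetric games of treewidth one. Jiang and Safari proposed extending their characterization to AGGs. To our knowledge this has remained open.

We determine how far it extends. A *type* is a maximal group of players with the same set of available actions. Under the hypotheses of [10], we obtain the following.

1. With at most $k$ types, for any fixed $k\ge2$, a class is fixed-parameter tractable exactly when its competition graphs have bounded treewidth. This includes all digraphs of in-degree and out-degree at most two, whose treewidth is unbounded.
2. With one type, the same criterion applies to a *trimmed* graph. Trimming removes sources rather than sinks, and one walk of length three anywhere in the graph prevents it. Adding a single isolated loop can turn a trivial class into a hard one.
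3. With unrestricted types, the criterion is bounded deletion distance to a union of out-stars. Graphs whose only arcs are loops are the sole exception.
4. Unless P = NP, fixed-parameter tractability cannot be strengthened to polynomial time in any of these statements.

For a fixed number of types, the exponent of our algorithm is also optimal up to a logarithmic factor on every hard class, assuming the Exponential Time Hypothesis (ETH).

Our first algorithm rests on the observation that, in equilibrium, almost all loopless actions used by one type pay the same amount. Once this amount and the set of used actions are guessed, the count on such an action and its payoff can be treated separately.

For hardness we follow the plan of [10]: encode a constraint problem on a prescribed graph and apply Grohe's theorem [7]. The new difficulty is that players are not tied to vertices. We can signal a violated constraint by making an action attractive, but the players may then settle on that action. Whether such unwanted equilibria can be removed is what separates one type from two.

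## 2 Preliminaries

### 2.1 Action-Graph Games

Digraphs may have loops. We write $\nu(b)$ for the set of in-neighbors of $b$, which contains $b$ if $b$ has a loop. A *source* has no incoming arc and a *sink* has no outgoing arc, so a looped vertex is neither. Walks are directed and may repeat vertices and arcs. Their length is their number of arcs.

**Definition 1.** An AGG on a digraph $G=(A,E)$ consists of a list of $n$ players, a nonempty set $A_i\subseteq A$ for each player $i$, and a rational payoff function $v_b$ for each $b\in A$. The sets $A_i$ cover $A$. If $z_a$ of the *other* players choose $a$, for each $a$, then a player choosing $b$ receives $v_b(z)$. This value depends only on $z$ restricted to $\nu(b)$, and is stored in a table indexed by $\{0,\dots,n\}^{\nu(b)}$.

The usual definition includes the player herself in the counts and omits unreachable entries. At bounded in-degree the two forms are polynomially equivalent. We do not allow function nodes.

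The *configuration* $c$ of an action profile gives the number $c_a$ of players on each action $a$. The action is *played* if $c_a>0$. A player on $a$ *sees* $c-\mathbf 1_a$, where $\mathbf 1_a$ is a unit vector. The profile is a pure Nash equilibrium, or simply an *equilibrium*, if every player $i$, with action $a$, satisfies
$$v_a(c-\mathbf 1_a)\ge v_b(c-\mathbf 1_a)\qquad\text{for all }b\in A_i.$$

For $k\in\{1,2,\dots,\infty\}$, the problem $\text{PURE-AGG}_k(C)$ asks whether a given AGG with at most $k$ types, whose graph is promised to lie in $C$, has an equilibrium. Games with one type are *symmetric*.

### 2.2 Parameterized Complexity

We write $\text{p-PURE-AGG}_k(C)$ when the size of $G$ is the parameter. This problem is *fixed-parameter tractable* if a game $\Gamma$ can be decided in time $f(G)|\Gamma|^{O(1)}$ for a computable $f$. See [4] for W[1] and ETH.

### 2.3 Complexity of Constraint Problems

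A *binary CSP* on an undirected graph $F$ has a finite domain and a binary relation for each edge. A solution assigns values to the vertices so that all relations hold. We use three known results.

**Theorem 2 (Grohe [7], Marx [12]).** Let $\mathcal F$ be a recursively enumerable class of graphs of unbounded treewidth. Binary CSP on graphs $F\in\mathcal F$, parameterized by the size of $F$, is W[1]-hard. Under ETH, no algorithm decides its instances $I$ in time $f(F)|I|^{o(\mathrm{tw}(F)/\log \mathrm{tw}(F))}$.

**Theorem 3 (Gutin et al. [8]).** Suppose we are given items, bins, a set of permitted bins for each item, and a list of permitted loads for each bin. Deciding whether each item can be put in a permitted bin so that every bin has a permitted load is fixed-parameter tractable in the number of bins.

The third result is the hardness of Grid Tiling with $\le$, stated in a slightly more general form.

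**Theorem 4 ([13]; see [4, Chapter 14]).** The following *tiling problem* is W[1]-hard with parameter $h$. We are given an acyclic orientation of the $h\times h$ grid and an integer $D\ge2$ in unary. Each node $u$, of degree $q$, has a list $R_u\subseteq\{0,\dots,D-1\}^q$ of ways to assign numbers to its incident arcs. We must choose a tuple from each list so that, on every arc, the tail's number is at least the head's.

## 3 Main Result

### 3.1 Digraphs without long walks

**Definition 5.** The *competition graph* $\mathrm{comp}(G)$ [3] is the undirected graph on $A$ in which two distinct actions are adjacent if they lie in a common set $\nu(b)$.

If $G$ has a walk of length three, its *trimmed graph* $\mathrm{trim}(G)$ is $G$ itself. Otherwise $\mathrm{trim}(G)$ is obtained by deleting every source of $G$ at which no walk of length two starts.

**Lemma 6.** Given a symmetric AGG on $G$, one can in polynomial time either find an equilibrium or produce a symmetric AGG on $\mathrm{trim}(G)$ with the same equilibria. If $G$ has no walk of length two, an equilibrium always exists.

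*Proof.* We may assume that $G$ has no walk of length three, and hence no loop. Let $t=\max_b v_b(0)$.

Suppose that some action $a$ with $v_a(0)=t$ starts no walk of length two. We adapt the standard argument for symmetric two-action games [2]. Let $j\le n-1$ be least with $\max_b v_b(j\mathbf 1_a)>t$. If there is no such $j$, placing everyone on $a$ is an equilibrium.

Otherwise let $b$ attain that maximum. Then $a\in\nu(b)$, so $b$ is a sink and its count affects no payoff. Place $j$ players on $a$ and the rest on $b$. The former best-respond by the minimality of $j$, and the latter by the choice of $b$.

In the remaining case, every maximizer starts a walk of length two. Each is therefore a source with constant payoff $t$, and survives trimming. Every deleted source has a constant payoff below $t$. It is strictly dominated and can be removed. ∎

### 3.2 Main Theorems

An *out-star forest* is a digraph with in-degree at most one and no walk of length two.

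**Definition 7.** Put
$$w_1(G)=\mathrm{tw}(\mathrm{comp}(\mathrm{trim}(G))),\qquad w_k(G)=\mathrm{tw}(\mathrm{comp}(G))\quad(2\le k<\infty).$$
Put $w_\infty(G)=0$ if all arcs of $G$ are loops. Otherwise let $w_\infty(G)$ be the least number of vertices whose deletion leaves an out-star forest.

**Theorem 8.** Fix $k\in\{1,2,\dots,\infty\}$, and let $C$ be a recursively enumerable class of digraphs of bounded in-degree. If $w_k$ is bounded on $C$, then $\text{p-PURE-AGG}_k(C)$ is fixed-parameter tractable. Otherwise it is W[1]-hard.

**Theorem 9.** Let $C$ be as above, fix a finite $k$, and write $w=w_k(G)$. Then $\text{PURE-AGG}_k(C)$ is solvable in time $2^{O(|A|)}|\Gamma|^{O(w+1)}$. If $w_k$ is unbounded on $C$ and ETH holds, it is not solvable in time $f(G)|\Gamma|^{o(w/\log w)}$ for any $f$.

**Theorem 10.** For every finite $k$, $\text{PURE-AGG}_k$ is NP-complete on acyclic digraphs with in-degree at most three and $w_k\le2$. The problem $\text{PURE-AGG}_\infty$ is NP-complete on disjoint unions of non-loop arcs, where $w_\infty=0$.

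The algorithms are in Section 3.3 and the lower bounds in Sections 3.4 and 3.5. Theorem 10 is proved in Appendix B.

**Example 11.** Let $G_h$ have a source for each vertex of the $h\times h$ grid and a sink for each edge, with arcs to it from the two ends. Symmetric games on $G_h$ always have equilibria, while two types make this class W[1]-hard. The symmetric problem remains tractable if we add a disjoint directed path of length two. It becomes W[1]-hard if we add a path of length three, or one isolated looped vertex. For graphical games, every acyclic digraph is trivial [10].

In the other direction, orient the $h\times h$ torus rightwards and upwards. These digraphs have no sinks and unbounded treewidth, so they are hard for graphical games. Their competition graphs have maximum degree two, so $w_k\le2$ for every finite $k$.

If every vertex has a loop, then $\mathrm{trim}(G)=G$ and $\mathrm{comp}(G)$ contains the underlying simple graph of $G$. Theorem 8 and the algorithm of [9] then give an exact polynomial-time boundary.

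**Corollary 12.** Assume FPT ≠ W[1]. Let $C$ be a recursively enumerable class of bounded in-degree in which every vertex has a loop. Then $\text{PURE-AGG}_1(C)$ is in polynomial time if and only if $C$ has bounded treewidth.

### 3.3 Proof of Tractability Results

**Lemma 13.** Let $G$ have maximum in-degree $d\ge1$, and let $w=\mathrm{tw}(\mathrm{comp}(G))$. Games on $G$ with $k$ types can be decided in time $2^{O(k|A|)}|\Gamma|^{O(kd(w+1))}$.

*Proof.* For each type $\tau$, with action set $A_\tau$, we try all choices of the following:

- the set $P_\tau\subseteq A_\tau$ of actions it plays;
- a subset $Z_\tau\subseteq P_\tau$ of size $\min(d+1,|P_\tau|)$, intended to contain the lowest-paying ones;
- an entry $q_a$ of the table $v_a$, for each $a\in Z_\tau$.

Let $t_\tau=\max_{a\in Z_\tau}q_a$. The unknowns are the counts of each type on each action. They must have the chosen supports and the correct total for each type. For every $\tau$ we impose three groups of conditions on the resulting configuration $c$.

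1. For $a\in Z_\tau$: $v_a(c-\mathbf 1_a)=q_a$, and $v_b(c-\mathbf 1_a)\le q_a$ for all $b\in A_\tau$.
2. For loopless $a\in P_\tau\setminus Z_\tau$: $v_a(c)=t_\tau$, and $v_b(c-\mathbf 1_a)\le t_\tau$ for all $b\in A_\tau$.
3. For looped $a\in P_\tau\setminus Z_\tau$: $v_a(c-\mathbf 1_a)\ge t_\tau$, and $v_a(c-\mathbf 1_a)\ge v_b(c-\mathbf 1_a)$ for all $b\in A_\tau$ with $a\in\nu(b)$.

Suppose that $P_\tau\ne Z_\tau$. Then $|Z_\tau|=d+1$, so for each $b\in A_\tau$ some $a\in Z_\tau$ lies outside $\nu(b)$. Condition 1 therefore gives
$$v_b(c)=v_b(c-\mathbf 1_a)\le t_\tau.\tag{$*$}$$

An equilibrium satisfies all the conditions for the intended choices. Indeed, a loopless $a\in P_\tau\setminus Z_\tau$ pays $v_a(c)$, which is at least $t_\tau$ by the choice of $Z_\tau$ and at most $t_\tau$ by $(*)$. The other conditions are immediate. Conversely, the only deviations not explicitly excluded go from a looped $a\in P_\tau\setminus Z_\tau$ to some $b$ with $a\notin\nu(b)$. These are unprofitable by $(*)$.

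Each individual constraint involves only the counts on a set $\nu(b)$, or on $\nu(a)\cup\nu(b)$ for a looped $a\in\nu(b)$. Compute an optimal tree decomposition of $\mathrm{comp}(G)$ in time $2^{O(|A|)}$. Enlarge each bag by adding $\nu(a)$ for each looped $a$ originally in it. This remains a tree decomposition, since every other member of such a set $\nu(a)$ is adjacent to $a$. The new bags have size at most $d(w+1)$.

Each $\nu(b)$ is a clique and lies in an original bag. Hence every constraint fits in an enlarged bag. Standard dynamic programming now applies, recording the counts in the current bag and, for each type, the total on the actions already forgotten. There are $(n+1)^{O(kd(w+1))}$ states per bag. There are $2^{O(k|A|)}(n+1)^{kd(d+1)}$ initial choices, and $d\le w+1$. ∎

Games without arcs are trivial, so Lemmas 6 and 13 give the upper bounds for finite $k$.

**Lemma 14.** If in-degree and $w_\infty$ are bounded on $C$, then $\text{p-PURE-AGG}_\infty(C)$ is fixed-parameter tractable.

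*Proof.* If all arcs are loops, a profile maximizing Rosenthal's potential $\sum_a\sum_{j<c_a}v_a(j\mathbf 1_a)$ is an equilibrium [14].

Otherwise find a smallest set $S$ whose deletion leaves an out-star forest. The set $S'=S\cup\nu(S)\cup\nu(\nu(S))$ has bounded size. Every non-sink $a$ has $\nu(a)\subseteq S'$. This is clear for $a\in S\cup\nu(S)$, and any other non-sink is the center of a star in $G-S$. Every sink has at most one in-neighbor outside $S'$.

Guess the counts on the non-sinks in $S'$, in polynomially many ways, and guess which non-sinks are played. Counts on sinks affect no payoff. So each player effectively sees either $c$ or $c-\mathbf 1_a$ for a played non-sink $a$. At each of these vectors, the payoffs of all non-sinks are now known.

For each of these vectors, each sink and each non-sink, guess whether the sink pays less than, the same as, or more than the non-sink. There are $2^{O(|A|^3)}$ possibilities. Each comparison involves at most one unknown count. Thus a consistent set of guesses amounts to a list of permitted counts for each non-sink.

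The guesses determine, for every player, which played non-sinks she may occupy in equilibrium. They also determine whether she may occupy a sink: she may exactly when some sink in $A_i$ pays at least as much at $c$ as every non-sink in $A_i$. In that case she takes her best sink.

It remains to apply Theorem 3, with players as items, one bin for each non-sink, and one bin of unrestricted load for all sinks together. ∎

### 3.4 Hardness for a bounded number of types

We first encode a CSP in the counts. The encoding is sound whenever some poorly paid player can see the encoded values, since that player would move to any action signalling an error. We then show how to guarantee such a player.

Let $H$ be a subgraph of $G$. In this construction, neighborhoods and loops refer to $H$. Call its non-sinks *variables*. Assume that there are $\ell\ge3$ variables and that one of them, $r$, is a source. Let $F$ be the subgraph of $\mathrm{comp}(H)$ induced by the variables other than $r$.

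Take a binary CSP on $F$ with domain $\mathbb Z_D$, and put
$$L=3\ell D+6,\qquad N=(\ell-1)L+6.$$
A positive count $j$ has *value* $\lceil j/3\rceil\bmod D$. A count $j$ is *illegal* if $j\equiv1\pmod3$ or $j>L$. A vector $z$ has a *conflict at $b$* if two members of $\nu(b)\setminus\{r\}$ have positive counts whose values violate their constraint.

Choose an out-neighbor $\sigma(a)$ for each loopless variable $a$. Define $v_b(z)$ by the first rule that applies.

- **R1.** If $b=\sigma(a)$ for some $a$ with $z_a$ illegal, the payoff is $3$.
- **R2.** If $b$ is a sink, the payoff is $2$ when $z$ has a conflict at $b$, and $-1$ otherwise.
- **R3.** If $b$ is a variable, put $z'=z+\mathbf 1_b$. The payoff is $0$ when $z'$ is positive on $\nu(b)$, has no conflict at $b$, and, if $b$ is looped, satisfies $z'_b\le L$. Otherwise it is $-1$.

The action $r$ always pays $0$. It will be available to every player, so all equilibrium payoffs will be nonnegative.

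**Lemma 15.**

(a) If the CSP is solvable, there is a configuration $c$ of $N$ players on the variables such that $v_b(c)\le0$ and $v_b(c-\mathbf 1_a)\le0=v_a(c-\mathbf 1_a)$ for all variables $a$ and all $b\in H$.

(b) Suppose that an equilibrium with nonnegative payoffs has $N$ players in $H$, and that its configuration satisfies $v_b(c)\le0$ for all $b\in H$. Then the CSP is solvable.

*Proof.* (a) For $a\ne r$, let $c_a$ be the multiple of three in $(L-3D,L]$ whose value is that of $a$ in the solution. The remaining number of players is $c_r=6+\sum_{a\ne r}(L-c_a)$, a positive multiple of three that is at most $L$. Removing one player changes no value and makes no count illegal. The claims follow from the rules.

(b) Rule R1 does not apply to any $b$ at $c$. Nor does it apply to a played $b$ at $c-\mathbf 1_b$, because $\sigma(a)\ne a$. Thus every loopless variable has count at most $L$. Every sink has no conflict, pays $-1$, and is unplayed.

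A played variable $b$ must pay $0$ by R3. So $c$ has no conflict at $b$, and $c_b\le L$ even if $b$ is looped. Since $N>(\ell-1)L$, all variables are played. There is therefore no conflict anywhere, and the values solve the CSP. ∎

**Lemma 16.** Let $W$ be the vertex set of a directed path of length three, or of a directed cycle of length two or three. Consider a symmetric game with $n\ge4$ in which the actions outside $W$ pay at most $3$, and one of them always pays $0$. There are payoffs on $W$ and an action $x_0\in W$ with these properties:

1. Every equilibrium has exactly two players in $W$, both on $x_0$.
2. In every profile with that distribution on $W$, the action $x_0$ offers each player $0$, and the rest of $W$ offers $-1$.

*Proof.* Write the path as $x_0\to x_1\to x_2\to x_3$. The three-cycle is the case $x_3=x_0$, and the two-cycle has vertices $x_0,x_1$. In all cases $x_1$ pays $-1$ if $z_{x_0}\in\{1,2\}$, and $4$ otherwise. We complete the payoffs so that, in equilibrium, only $x_0$ can be played within $W$.

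*Path or three-cycle.* Let $x_2$ pay $5$ if $z_{x_1}>0$, and let $x_3$ pay $6$ if $z_{x_2}>0$. In all remaining situations $x_0$ pays $0$ and the others pay $-1$.

If $x_2$ is played, its payoff is nonnegative, so $x_1$ is played. A player on $x_1$ then gains by moving to $x_3$. Hence $x_2$ is unplayed, as is $x_3$ when $x_3\ne x_0$. Now nobody receives more than $4$. If a player were on $x_1$, any other player would gain by moving to $x_2$. So $x_1$ is unplayed.

*Two-cycle.* Let $x_0$ pay $0$ if $z_{x_1}=0$, pay $5$ if $z_{x_1}=n-1$, and pay $-1$ otherwise.

Suppose that $x_1$ is played, so that $c_{x_0}\notin\{1,2\}$. If $c_{x_0}\ge3$, the players on $x_0$ receive $-1$, which is impossible. If $c_{x_0}=0$, everyone must be on $x_1$, and any of them gains by moving to $x_0$. So again $x_1$ is unplayed.

In all cases equilibrium payoffs are now at most $3$. Since nobody moves to $x_1$, every player sees one or two others on $x_0$. As $n\ge4$, this forces $c_{x_0}=2$. Property 2 is immediate. ∎

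**Lemma 17.** Fix finite $k$ and $d$. Given $G$ with in-degree at most $d$ and $w_k(G)\ge5(d+1)+2$, one can compute a graph $F$ with
$$w_k(G)-5(d+1)\le\mathrm{tw}(F)\le w_k(G)$$
and the following property. Any binary CSP on $F$ can be converted, in time polynomial in its size and $|A|$, into an AGG on $G$ with at most $k$ types that has an equilibrium exactly when the CSP is solvable.

*Proof.* In Cases 1–3 below we reserve a set $W$ of at most four actions. We let $r$ be the tail of a non-loop arc of $G-W$, and obtain $H$ from $G-W$ by deleting the arcs into $r$.

Deleting an action affects only those edges of the competition graph that meet it or its in-neighbors. So $\mathrm{comp}(G-W)$ has an edge, and $r$ exists. Moreover, $F$ contains every edge of $\mathrm{comp}(G)$ that avoids $W\cup\nu(W)\cup\{r\}\cup\nu(r)$. This gives the treewidth bounds and $\ell\ge3$.

In all four cases, Lemma 15(a) turns a solution into an equilibrium, with any extra players placed as described. We check that every equilibrium meets the hypotheses of Lemma 15(b).

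*Case 1: $k\ge2$.* Let $W=\{x,y\}$ for a non-loop arc $x\to y$. One special player may use $H$ and $x$, and $N$ others may use $H$ and $y$. The action $x$ pays $1$. The action $y$ pays $4$ if $z_x=0$, and $-1$ otherwise.

If the special player is not on $x$, all others are on $y$. She then sees nobody in $H$, receives at most $0$, and prefers $x$. So she is on $x$, and the others are in $H$. Her best-response condition gives $v_b(c)\le1$ for all $b\in H$. No payoff in $H$ equals $1$, so $v_b(c)\le0$.

*Case 2: $k=1$, and $G$ contains a path or cycle as in Lemma 16.* Let $W$ be its vertex set, and use that lemma with $N+2$ players. Two players are on $x_0$, receive $0$, and see $c$ on $H$. Thus $v_b(c)\le0$ for all $b\in H$.

*Case 3: $k=1$, Case 2 fails, and $G$ has a loop at $p$.* Here $G$ is acyclic apart from loops. Let $W=\{p\}$ and use $N+1$ players. The action $p$ pays $1$ if $z_p=0$, and $-1$ otherwise, so it holds at most one player in equilibrium.

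Consider the first played action of $H$ in a topological order. Its in-neighbors other than itself are unplayed, so it pays at most $0$. Its players would move to $p$ if $p$ were empty. Hence exactly one player is on $p$, receiving $1$, and we conclude as in Case 1.

*Case 4: $k=1$, and $G$ has no walk of length three.* This is the only remaining case. Take $H=\mathrm{trim}(G)$, let deleted actions pay $-1$, and use $N$ players.

Each variable is either a source that starts a walk of length two, or a *middle* vertex of such a walk. In-neighbors of middle vertices are sources, and their out-neighbors are sinks. Let $r$ be any source variable, so that $\mathrm{tw}(F)\ge w_1(G)-1$. For each source variable $a$, choose $\sigma(a)$ to be a middle vertex.

In equilibrium some source variable is played. Otherwise the middle vertices would pay $-1$ and be unplayed, and then so would the sinks. A player on a source variable receives $0$. It follows from R1 that no middle vertex has an illegal count.

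Let $a$ be a played source variable. Its players do not move to $\sigma(a)$, so $c_a-1$ is legal, and in particular $c_a\le L+1$. Suppose that $c_a$ is illegal. Every player outside $a$ can then obtain $3$, so no other source variable is played. Thus $\sigma(a)$ is the only action paying $3$, and
$$N=c_a+c_{\sigma(a)}\le2L+1.$$
This contradicts $\ell\ge3$.

Both $c_a$ and $c_a-1$ are therefore legal, so $c_a$ is a positive multiple of three. The vectors $c$ and $c-\mathbf 1_a$ have the same support, the same values and no illegal counts. Since $H$ is loopless, the rules use no other information. Hence $v_b(c)=v_b(c-\mathbf 1_a)\le0$ for all $b\in H$. ∎

If $w_k$ is unbounded on $C$, the graphs $F$ of Lemma 17 form a recursively enumerable class of unbounded treewidth. Given a CSP on one of them, enumerate $C$ until a corresponding $G$ appears, and apply the lemma. The time spent enumerating depends only on $F$. Theorem 2 now yields the lower bounds of Theorems 8 and 9 for finite $k$.

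### 3.5 Hardness for unrestricted types

As in [10], we use Matching Pennies to destroy unwanted equilibria. Here it has to be controlled through a single count.

**Lemma 18.** Let a *base game* have an action $x$ that always pays $0$, affects no payoff, and has an even count in every equilibrium. Let $j_0$ be even. Add arcs $x\to y$ and $p\to p'$, where $y,p,p'$ are new actions, distinct except that $p=p'$ is allowed. Two players can be added so that the new game has an equilibrium exactly when the base game has one with $c_x=j_0$.

*Proof.* The first new player has actions $\{x,p'\}$ and the second has $\{p,y\}$. Let $p'$ pay $1$ if $z_p=0$, and $-1$ otherwise. If $p\ne p'$, let $p$ pay $0$. Let $y$ pay $-2$ if $z_x$ is even and different from $j_0$, and $2$ otherwise.

In an equilibrium, the old players form a base equilibrium with an even number $j$ on $x$. The first new player is on $x$ exactly when the second is on $p$. Suppose that $j\ne j_0$. If the second player is on $p$, then $y$ offers her $2$. If she is on $y$, she receives $-2$. Since $p$ always pays between $-1$ and $1$, she deviates in either case.

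If $j=j_0$, placing the new players on $p'$ and $y$ completes an equilibrium. ∎

A digraph is an out-star forest exactly when it contains none of four *obstructions* as a subgraph: a loop, a two-cycle, a directed path of length two, and a *cherry* $a\to b\leftarrow a'$ on three vertices.

**Lemma 19.** Take an instance of the tiling problem and $5h^2+1$ disjoint obstructions of one kind. On these and one further action $x$, one can construct in polynomial time a base game as in Lemma 18 and a number $j_0\in\{0,2\}$. The base game has an equilibrium with $c_x=j_0$ exactly when the instance is solvable.

The proof is in Appendix A.

Now suppose that $w_\infty$ is unbounded on $C$. Deleting a maximal family of disjoint obstructions leaves an out-star forest, so such a family has at least $w_\infty(G)/3$ members. At most two of them meet any given arc.

Given $h$, we can therefore enumerate $C$ until we find a graph with a non-loop arc $x\to y$ and $5h^2+2$ disjoint obstructions of one kind that avoid it. One obstruction supplies $p\to p'$, and the rest are used for Lemma 19. Payoffs ignore all other arcs. Unused actions pay $-3$ and are made available to everyone; they are never best responses. Lemma 18 and Theorem 4 give W[1]-hardness, which completes the proof of Theorem 8.

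## 4 Discussion and Future Work

A classification in the style of Jiang and Safari exists for AGGs, but their criterion does not carry over in either direction (Example 11). What matters is which counts enter a payoff together, and whether some player can be kept in a position to react to an error.

Our classification concerns fixed-parameter tractability. Theorem 10 shows that the polynomial-time boundary is different unless P = NP, and we have located that boundary only in the setting of Corollary 12. The general case remains open. So do the extensions to function nodes and to unbounded in-degree, where a single large table can make exhaustive search polynomial in the input size.

## References

[1] N. Bhat and K. Leyton-Brown. Computing Nash equilibria of action-graph games. *UAI*, 2004.

[2] S.-F. Cheng, D. Reeves, Y. Vorobeychik and M. Wellman. Notes on equilibria in symmetric games. *Workshop on Game Theoretic and Decision Theoretic Agents*, 2004.

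[3] J. E. Cohen. Interval graphs and food webs: a finding and a problem. RAND Corporation, 1968.

[4] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[5] C. Daskalakis, G. Schoenebeck, G. Valiant and P. Valiant. On the complexity of Nash equilibria of action-graph games. *SODA*, 2009.

[6] G. Gottlob, G. Greco and F. Scarcello. Pure Nash equilibria: hard and easy games. *JAIR* 24, 2005.

[7] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, 2007.

[8] G. Gutin, E. J. Kim, A. Soleimanfallah, S. Szeider and A. Yeo. Parameterized complexity results for general factors in bipartite graphs with an application to constraint programming. *Algorithmica* 64, 2012.

[9] A. X. Jiang and K. Leyton-Brown. Computing pure Nash equilibria in symmetric action graph games. *AAAI*, 2007.

[10] A. X. Jiang and M. Safari. Pure Nash equilibria: complete characterization of hard and easy graphical games. *AAMAS*, 2010.

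[11] M. Lampis and Y. Lu. Pure Nash equilibria in graphical games of bounded width revisited. arXiv:2607.07627, 2026.

[12] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.

[13] D. Marx and A. Sidiropoulos. The limited blessing of low dimensionality. *SoCG*, 2014.

[14] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory* 2, 1973.

## Appendix A: Proof of Lemma 19

Number the grid nodes $1,\dots,h^2$ in topological order. Put $B=D^4$ and $M=4h^2+8$.

A node $u$ of degree $q$ receives $q+1$ actions, called *ports*. Its *arc ports*, numbered $i=0,\dots,q-1$, correspond to its incident arcs, and each is accordingly a tail port or a head port. The last is its *balancing port*. The following counts are *valid*:

- on arc port $i$, the count $M(B+tD^i)$, which *represents* $t\in\{0,\dots,D-1\}$;
- on the balancing port, the count $M(2B-\sum_i t_iD^i)$, for each $(t_i)\in R_u$.

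Let $T_u=M(q+2)B$. Each tuple of $R_u$ gives valid counts with sum $T_u$. We need the converse in the following form.

**Claim.** If each port of $u$ has a valid or zero count, and these counts sum to $T_u$, then all are valid and represent a tuple of $R_u$.

Indeed, the arc ports together hold fewer than $M(q+1)B$ players, and fewer than $MqB$ if one is empty. The balancing port holds at most $2MB$. So no port is empty, and uniqueness of base-$D$ expansions proves the claim.

Each node also receives a *pool* of players who may use its ports. Except in the last construction, the pool has $T_u$ players. There are at most $5h^2$ ports in total.

**Cherries.** The two ports of each grid arc are the sources of one cherry. Each balancing port is a source of a cherry of its own. Ports pay $0$.

The sink of each such cherry is an *alarm*. It pays $-1$ if its ports have valid counts and, for a grid arc, the required inequality holds. Otherwise it pays $1$. Two further players may use $x$ and all alarms. In equilibrium both are on $x$ if all alarms pay $-1$, and neither is otherwise. By the claim, $j_0=2$ works.

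**Paths and two-cycles.** Each port $a$ starts its own obstruction $a\to b_a\to g_a$, where $g_a=a$ for a two-cycle. If $z_a$ is valid, $b_a$ pays the represented number, taken to be $0$ for a balancing port. If it is invalid, $b_a$ pays $D$ for a head port and $-1$ for any other port.

For each grid arc, with tail port $a$ and head port $a'$, add a *comparer* with actions $\{b_a,b_{a'}\}$. For each balancing port $a$, add a comparer with actions $\{b_a,o\}$, where $o$ is a spare action paying $0$.

Call a tail or balancing port $a$ *approved* if $b_a$ is played. Call a head port $a$ approved if $b_a$ is unplayed. The action of a comparer that approves her ports is a best response exactly when their counts are valid and satisfy the required inequality, if there is one.

For paths, ports pay $0$, and $g_a$ is an alarm paying $-1$ if $a$ is approved and $1$ otherwise. We finish as for cherries, with $j_0=2$.

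For two-cycles, a port pays $1$ if approved and $-1$ otherwise, and pools may also use $x$. In equilibrium each pool lies entirely on approved ports or entirely on $x$, so $c_x$ is even. If $c_x=0$, every port is valid or empty. By the claim all ports are played, hence approved, and they represent a solution. Conversely, a solution gives an equilibrium in which all ports are approved. Thus $j_0=0$ works.

**Loops.** Each port is a looped action. The pool of $u$ has $T_u-\mathrm{outdeg}(u)$ players and may also use $x$. Each grid arc has one comparer, who may use its two ports and $x$. The total number of players is $\sum_uT_u$, a multiple of $M$.

Put $K=D(h^2+1)$. Payoffs depend on the number of other players on the same port. In the table, $m$ ranges over the valid counts of the port. For an arc port, $t$ is the number represented by $m$, and $u$ is the tail of the grid arc. All unlisted payoffs are $-1$.

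| Port | $m-1$ others | $m$ others | $m+1$ others |
|---|---|---|---|
| tail | $Du+t$ | $-1$ | $-1$ |
| head | $K$ | $Du+t$ | $2K$ |
| balancing | $K$ | $-1$ | $-1$ |

Given a solution, put each comparer on her tail port and use the pools to complete the valid counts. Players on head and balancing ports receive $K$, which no deviation exceeds. A pool player on a tail port of $u$ receives at least $Du$. The head ports of $u$ offer less, since their arcs come from earlier nodes, and her other options offer at most $0$. Comparers best-respond because the required inequalities hold. This is an equilibrium with $c_x=0$.

Now take any equilibrium. All payoffs are nonnegative, so a played tail or balancing port has a valid count. A played head port has count $m$, $m+1$ or $m+2$ for a valid $m$.

The arc ports of a node $u$ then hold at most $M((q+1)B-1)+8<T_u-4$ players. So some member of its pool is on the balancing port or on $x$, and receives at most $K$. She would move to any head port of $u$ with count $m+1$, where she would receive $2K$. That count is therefore impossible. All ports have even counts, and hence $c_x$ is even.

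Suppose that $c_x=0$. Twice the number of head ports with count $m+2$ is then divisible by $M$. It is also less than $M$, so there are no such ports. Every count is now valid or zero.

Counting modulo $M$ at each node $u$ shows that exactly $\mathrm{outdeg}(u)$ comparers occupy its ports. Induction along the topological order puts every comparer on her tail port. The counts at $u$ therefore sum to $T_u$, and the claim gives a tuple of $R_u$. The best-response conditions of the comparers give the required inequalities. Thus $j_0=0$ works. ∎

## Appendix B: Proof of Theorem 10

Membership in NP is clear. We reduce from 3SAT, with $s$ variables and $m\ge1$ clauses.

**Finite $k$.** We construct a symmetric game with $2s+2m+2$ players. Create one action for each variable, each occurrence of a literal, and each clause. Arcs run from variables to their occurrences and from occurrences to their clauses. A variable is read as true when its count is positive.

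Variable actions pay $0$. An occurrence pays $0$ if its literal is true, and $-1$ otherwise. A clause pays $1$ if all its occurrences have count zero, and $-1$ otherwise. Add an isolated action $r$ paying $0$ and a disjoint path with the payoffs of Lemma 16. The graph is acyclic with in-degree at most three. The components of its competition graph have at most three vertices, so $w_k\le2$.

In equilibrium, a player on $x_0$ receives $0$, so every clause has a played occurrence. That occurrence has a nonnegative payoff, so its literal is true.

Conversely, take a satisfying assignment. Put two players on $x_0$, two on each true variable, and two on one true occurrence in each clause. Put the rest on $r$. Everyone receives $0$, and no deviation offers more.

**$k=\infty$.** Each literal is an action paying $0$, with an arc to an alarm of its own. The alarm pays $1$ if the literal's count lies in $[1,2m-1]$, and $-1$ otherwise. Each clause has one player who may use its literals. Each variable has $2m$ players who may use its two literals. Two further players may use the alarms and an action $x$ paying $0$.

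In equilibrium $c_x\in\{0,2\}$, and $c_x=2$ exactly when all alarms pay $-1$. In that case the two literals of a variable cannot both be played, since at most $3m$ players have access to them. The choices of the clause players therefore extend to a satisfying assignment. Conversely, a satisfying assignment gives such an equilibrium by placing all clause and variable players on true literals.

Apply Lemma 18 with $j_0=2$ and $p\ne p'$. The resulting action graph is a disjoint union of non-loop arcs. ∎
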